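# The rate of convergence for the cyclic projections algorithm: two-sided bounds in terms of angles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deutsch and Hundal bounded the error of the cyclic projections algorithm from above in terms of angles between convex sets. We prove the converse for arbitrary closed convex sets $C_1,\dots,C_r\subset\mathbb R^d$ with a common point. If one iterate makes a sufficiently small angle, with sine $\sigma$, then for every $n$ the next $n$ sweeps leave at least the fraction $\frac12e^{-Kn\sigma^2}$ of its error, where $K$ depends only on $r$ and $d$. For $r\ge3$ and $d\ge6$ the best such constant is $r^{\Theta(d)}$. For $r=2$, the value $K=2$ works in every Hilbert space. It follows that, in finite dimensions and when the angles are small at some scale, they determine the logarithm of the worst-case error up to factors depending only on $r$ and $d$. We also show that the sharpness conjecture of Deutsch and Hundal for two sets fails for nonterminating orbits, and we prove a substitute with the optimal exponent $e/(e-1)$.

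*MSC:* 41A65; 46C05; 47H09

*Keywords:* Convex feasibility problem; Cyclic projections algorithm; Rate of convergence; Angle between convex sets; Lower bounds

## 1. Introduction

The *convex feasibility* problem asks for a point common to finitely many closed convex sets in a Hilbert space. The cyclic projections algorithm (CPA) looks for one by projecting onto the sets in turn. The main theorem of Deutsch and Hundal [7, Theorem 4.6] bounds its error by a product of cosines of localized angles. Thus large angles imply fast convergence. In this paper we ask whether small angles imply slow convergence, that is, whether angles actually determine the rate.

Upper bounds are by now well understood. They are known under linear regularity [3,8], under Hölder regularity [5], and, by the work of Liu and Lourenço [10,11], under general error bounds. Less is known in the other direction. The rate is known exactly for two subspaces [9] and for certain semialgebraic sets paired with a subspace [15]. Several subspaces are treated in [2] and hyperplanes in [17]. The closest work to ours is that of Luke, Teboulle and Thao [12]. They show that regularity is necessary for a uniform contraction at each step, and for linear convergence in the case of two convex sets. The lower bounds below hold for any number of convex sets, along each orbit and for all times, and they are not confined to linear rates.

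Section 2 fixes notation and collects some facts. In Section 3 we prove the main result (Theorem 3.5): for two sets, or in finite dimensions, a single small angle limits the speed of the entire subsequent orbit. Section 4 shows that for $r\ge3$ the constant in this theorem has the correct order $r^{\Theta(d)}$. In Section 5 we deduce two-sided bounds for the worst-case error (Theorem 5.3) and a converse to [7, Theorem 4.6] for sets meeting in one point (Corollary 5.6). We then discuss the conjecture at the end of [7]. The upper bounds that we use are of a known kind. What is new is the lower bounds and their sharpness.

## 2. The problem

Throughout, $H$ is a real Hilbert space, $r\ge2$, and $C_1,\dots,C_r$ are closed convex subsets of $H$ with $C:=\bigcap_1^rC_i\ne\emptyset$. We write $P_D$ for the metric projection onto $D$, and put
$$T:=P_{C_r}\cdots P_{C_1},\qquad g(x):=\max_i\operatorname{dist}(x,C_i).$$
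The map $T$, called a *sweep*, is nonexpansive. The function $g$ is convex and vanishes exactly on $C$.

**Fact 2.1.** *Let $D$ be a nonempty closed convex set, $y\in H$, and $q\in D$. Then $\langle y-P_Dy,q-P_Dy\rangle\le0$, and hence*
$$\|P_Dy-q\|^2\le\|y-q\|^2-\|y-P_Dy\|^2.$$

**Fact 2.2.** *For each $x\in H$, the sequence $(T^nx)$ converges weakly to a point $x_\infty\in C$, and $\|T^nx-x_\infty\|\le2\operatorname{dist}(T^nx,C)$.*

**Fact 2.3.** *For $y\in H$ and $p\in C$,*
$$\max\{g(y),g(Ty)\}^2\le r\left(\|y-p\|^2-\|Ty-p\|^2\right).$$

**Fact 2.4.** *For $y,z\in H$ and $m\ge0$,*
$$\|T^my-z\|^2\le\|y-z\|^2+mr\,g(z)^2.$$

Fact 2.1 is classical. The convergence in Fact 2.2 is due to Bregman [6]. The inequality holds because all later iterates, and so $x_\infty$, lie in the closed ball about $P_C(T^nx)$ of radius $\operatorname{dist}(T^nx,C)$.

For Fact 2.3, note that $g(y)$ and $g(Ty)$ are at most the sum of the $r$ step lengths in the sweep. Then use Schwarz's inequality and Fact 2.1.

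Fact 2.4 is an estimate of the type familiar from incremental methods (cf. [4]). With $P=P_{C_i}$ and $w=y-Py$, Fact 2.1 gives $\langle w,z-Py\rangle\le\langle w,z-Pz\rangle$. Therefore
$$\|Py-z\|^2=\|y-z\|^2-\|w\|^2+2\langle w,z-Py\rangle\le\|y-z\|^2+\|z-Pz\|^2,$$
and we apply this $mr$ times.

We now recall the result of [7]. For $p\in C$ and $\varepsilon>0$, put $D_i=C_i-p$. Let $D^\varepsilon$ be the closed convex cone generated by the vectors $y-P_{D_i}y$ with $\|y\|\le\varepsilon$ and $1\le i\le r$. Define
$$\hat c(\varepsilon):=\sup\left\{\varepsilon^{-1}\|P_{D_r\cap D^\varepsilon}\cdots P_{D_1\cap D^\varepsilon}y\|\ \middle|\ y\in D_r\cap D^\varepsilon,\ \|y\|=\varepsilon\right\},$$
with $\sup\emptyset=0$ and $\hat c(0)=0$.

**Theorem 2.5** (Deutsch–Hundal [7, Theorem 4.6]). *With $p=x_\infty$ and $a_n=\|T^nx-x_\infty\|$,*
$$a_{n+1}\le\hat c(a_n)\,a_n\qquad(n\ge1).\tag{2.1}$$

The product bound of [7] comes from iterating (2.1), with a similar cosine for the first sweep.

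## 3. Angles along an orbit

**Definition 3.1.** Let $p\in C$ and $x\ne p$. The *angle at $x$ with vertex $p$* is the angle in $[0,\pi/2]$ whose sine is
$$\sigma(x,p):=g(x)/\|x-p\|.$$

For two lines through $p$, with $x$ on one of them, this is the usual angle. We treat two sets first.

**Proposition 3.2.** *Let $r=2$, $p\in C$, $x\in(C_1\cup C_2)\setminus\{p\}$, and $\sigma=\sigma(x,p)$. Then*
$$\|T^nx-p\|\ge\tfrac12(1-\sigma^2)^n\|x-p\|\qquad(n\ge1).$$

**Proof.** We may assume that $p=0$, $\|x\|=1$, and $0<\sigma<1$. Put $\gamma=\sqrt{1-\sigma^2}$. Starting from $w_0=x$, project alternately onto the two sets, beginning with the one that does not contain $x$. Call the iterates $w_k$, and put $g_k=\|w_{k+1}-w_k\|$, so that $g_0=\sigma$. Since $T^nx$ is $w_{2n-1}$ or $w_{2n}$, it suffices to show that $\|w_{2n}\|\ge\gamma^{2n}/2$. We use three inequalities:
$$\|w_{k+2}-w_k\|^2\le g_k^2-g_{k+1}^2,\qquad g_{k+1}^2\le g_kg_{k+2},\qquad g_{k+1}\|w_k\|\le g_k\|w_{k+1}\|.\tag{3.1}$$

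The first is Fact 2.1. The second (cf. [12]) follows from two applications of Fact 2.1:
$$g_{k+1}^2\le\langle w_k-w_{k+1},w_{k+2}-w_{k+1}\rangle\le\langle w_k-w_{k+1},w_{k+2}-w_{k+3}\rangle.$$
For the third, suppose that $w_k\neq0$ and let $t=\|w_{k+1}\|^2/\|w_k\|^2\le1$. The point $tw_k$ lies in the set onto which $w_{k+1}$ is projected, so $g_{k+1}^2\le\|w_{k+1}-tw_k\|^2=tg_k^2$.

Let $m$ be the least integer in $\{1,\dots,n-1\}$ with $g_{2m}>\gamma g_{2m-1}$, and let $m=n$ if there is none. Put $v_j=\|w_{2j+2}-w_{2j}\|$. By (3.1), we have $v_j^2\le g_{2j}^2-\gamma^{-2}g_{2j+2}^2$ for $j\le m-2$, and $v_{m-1}\le g_{2m-2}$. Hence $\sum_{j<m}\gamma^{-2j}v_j^2\le\sigma^2$, and Schwarz's inequality yields
$$\sum_{j<m}v_j\le\sigma\Big(\sum_{j<m}\gamma^{2j}\Big)^{1/2}=\sqrt{1-\gamma^{2m}}\le1-\tfrac12\gamma^{2m}.$$
Thus $\|w_{2m}\|\ge\gamma^{2m}/2$.

If $m<n$, the second inequality in (3.1) gives $g_{k+1}>\gamma g_k>0$ for all $k\ge2m-1$. The third then gives $\|w_{k+1}\|\ge\gamma\|w_k\|$ for these $k$, which completes the proof. $\square$

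For $r\ge3$ an orbit can speed up, and a different argument is needed. The next lemma says that it can speed up greatly only by turning to a direction that is nearly orthogonal, or obtuse, to its earlier slow directions.

**Lemma 3.3.** *Let $0\in C$ and $y=T^kz\ne0$ for some $k\ge0$. Suppose that $\|T^my\|\le\eta\|y\|$, where $\eta\le\frac12$. Then*
$$\frac{\langle y,z\rangle}{\|y\|\,\|z\|}\le\eta+\tfrac54\sqrt{mr}\,\sigma(z,0).$$

**Proof.** Put $\delta=\sqrt{mr}\,\sigma(z,0)$. Nonexpansiveness and Fact 2.4 give
$$\tfrac12\|y\|\le\|T^my-y\|\le\|T^mz-z\|\le\delta\|z\|.$$
So $\delta>0$ and $\alpha:=\|y\|/(2\delta)\le\|z\|$. Let $u=z/\|z\|$. Since $g$ is convex and $g(0)=0$, we have $g(\alpha u)\le\alpha\sigma(z,0)$. By Fact 2.4,
$$\|T^my-\alpha u\|^2\le\|y-\alpha u\|^2+\alpha^2\delta^2.$$
Expanding, we obtain $2\alpha\langle y,u\rangle\le\|y\|^2+2\alpha\eta\|y\|+\alpha^2\delta^2$. Now divide by $2\alpha\|y\|$. $\square$

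There is room for only $O(d)$ such directions. The proof uses the standard comparison of trace and rank (see, e.g., [1]).

**Lemma 3.4.** *If unit vectors $u_1,\dots,u_N\in\mathbb R^d$ satisfy $\sum_{k\ne j}\max\{\langle u_j,u_k\rangle,0\}\le\frac12$ for each $j$, then $N\le3d$.*

**Proof.** The positive entries of the Gram matrix $G$ have sum at most $3N/2$. The sum of all its entries is $\|\sum u_j\|^2\ge0$. Hence $\sum G_{jk}^2\le\sum|G_{jk}|\le3N$. Since $G$ has rank at most $d$, we get $N^2=(\operatorname{tr}G)^2\le d\operatorname{tr}G^2\le3Nd$. $\square$

From now on, let
$$K:=\begin{cases}2&\text{if }r=2,\\ 2(50r)^{6d}&\text{if }r\ge3\text{ and }\dim H=d<\infty.\end{cases}$$

**Theorem 3.5** (Lower bound on the rate of convergence). *Suppose that $r=2$ or $\dim H<\infty$. Let $p\in C$, $x\in\bigcup_1^rC_i$, $x\neq p$, and $\sigma=\sigma(x,p)$. If $K\sigma^2\le1$, then*
$$\|T^nx-p\|\ge\tfrac12e^{-Kn\sigma^2}\|x-p\|\qquad\text{for every }n\ge0.\tag{3.2}$$
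*In particular, one may take $p=x_\infty$.*

**Proof.** For $r=2$, use Proposition 3.2 and the inequality $1-t\ge e^{-2t}$ on $[0,\frac12]$.

Let $r\ge3$. We may assume that $p=0$, $\|x\|=1$, and $\sigma>0$. Put $a_n=\|T^nx\|$, which is nonincreasing in $n$. Put $\eta=1/(18d)$ and
$$\lambda_j=(50r)^{2j}\sigma^2\quad(0\le j\le3d),\qquad\Lambda=\lambda_{3d}=\tfrac12K\sigma^2\le\tfrac12.$$
We first show that
$$a_n\ge\eta e^{-\Lambda n}\qquad\text{for all }n.\tag{3.3}$$

Suppose that this fails for $n=N$. For each $j$, choose $n_j$ to maximize $a_ne^{\lambda_jn}$ over $0\le n\le N$, and put $z_j=T^{n_j}x$. Comparison with $n=0$ gives $a_{n_j}\ge e^{-\lambda_jn_j}>0$. Comparing the maximizing properties of $n_j$ and $n_k$ gives $(\lambda_k-\lambda_j)(n_k-n_j)\ge0$. Hence $n_0\le n_1\le\dots\le n_{3d}$.

The angle at $z_j$ is small:
$$\sigma(z_j,0)^2\le4r\lambda_j.\tag{3.4}$$
If $n_j=0$, this holds because $\sigma^2\le\lambda_j$. Otherwise $a_{n_j-1}\le e^{\lambda_j}a_{n_j}$, and Fact 2.3 gives $\sigma(z_j,0)^2\le r(e^{2\lambda_j}-1)\le4r\lambda_j$.

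The orbit decays quickly after $z_k$:
$$\|T^mz_k\|\le\max\{\eta,e^{-\lambda_km}\}\|z_k\|\qquad(m\ge0).\tag{3.5}$$
If $n_k+m\le N$, this follows from the choice of $n_k$. Otherwise
$$a_{n_k+m}\le a_N<\eta e^{-\Lambda N}\le\eta e^{-\lambda_kn_k}\le\eta a_{n_k}.$$

Put $u_j=z_j/\|z_j\|$. For $j<k$, let $\ell=k-j$ and $m=\lceil3\ell/\lambda_k\rceil\le4\ell/\lambda_k$. Apply Lemma 3.3 with $z=z_j$ and $y=z_k$. By (3.4) and (3.5),
$$\langle u_j,u_k\rangle\le\eta+e^{-3\ell}+5r\sqrt\ell\,(50r)^{-\ell}.$$
Summed over $\ell\ge1$, the last two terms contribute less than $0.053$ and $0.103$, respectively. So for each $j$,
$$\sum_{k\ne j}\max\{\langle u_j,u_k\rangle,0\}\le3d\eta+2(0.156)<\tfrac12.$$
There are $3d+1$ vectors $u_j$, which contradicts Lemma 3.4. This proves (3.3).

If $4nr\sigma^2\le1$, Fact 2.4 gives $\|T^nx-x\|\le\frac12$, and (3.2) follows. If $4nr\sigma^2>1$, then
$$\eta=\tfrac12e^{-\log(9d)}\ge\tfrac12e^{-4r\log(9d)\,n\sigma^2}\ge\tfrac12e^{-Kn\sigma^2/2},$$
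and (3.2) follows from (3.3). $\square$

Some restriction on $\sigma$ is necessary, as two orthogonal lines show.

Our first corollary says that if a single orbit converges geometrically, even along a subsequence, then it contracts uniformly at every sweep. No regularity of the sets is assumed. For two sets, compare [12].

**Corollary 3.6.** *Suppose that $r=2$ or $\dim H<\infty$. Let $x\in H$ and $a_n=\|T^nx-x_\infty\|$. If $\liminf a_n^{1/n}\le e^{-\mu}$ with $0<\mu\le1$, then*
$$a_{n+1}\le\Big(1-\frac{\mu}{rK}\Big)^{1/2}a_n\qquad\text{for every }n\ge1.$$

**Proof.** We may assume that $a_n>0$. Let $\sigma=\sigma(T^nx,x_\infty)$. If $K\sigma^2<\mu$, Theorem 3.5 gives $\liminf a_k^{1/k}\ge e^{-K\sigma^2}>e^{-\mu}$, contrary to hypothesis. So $\sigma^2\ge\mu/K$, and Fact 2.3 applies. $\square$

## 4. The size of the constant

For $r\ge3$ and $d\ge6$ we have $K\le r^{28d}$. We show next that no constant smaller than $r^{d/32}$ will do, however small the angle is required to be. In particular, Theorem 3.5 has no analogue for $r\ge3$ in infinite dimensions.

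**Theorem 4.1** (Sharpness). *Let $r\ge3$, $d\ge6$, and $\sigma_0>0$. There are polytopes $C_1,\dots,C_r\subset\mathbb R^d$ with $C=\{0\}$, and a unit vector $x\in C_r$, such that $0<\sigma:=\sigma(x,0)\le\sigma_0$ and*
$$\limsup_{n\to\infty}\|T^nx\|^{1/n}\le\exp\left(-r^{d/32}\sigma^2\right).$$

The sets will be rotated copies of a box. Its coordinates decay at geometrically increasing rates, and each coordinate drives the preceding one to zero in finite time. The rotation is a dilation of the kind used by Mirman [13] for operators with numerical range in a triangle.

**Proof.** Let $m=\lfloor d/3\rfloor\ge2$, $\varphi=2\pi/r$, $\rho=\sin^{-2}(\pi/r)>1$, and $0<\tau<\frac12$. Put $q_j=\tau\rho^{j-m}$ and $D=\operatorname{diag}(q_1,\dots,q_m)$. Let $S$ be the real skew-symmetric tridiagonal matrix with $S_{j,j+1}=\frac12\sqrt{q_jq_{j+1}}$. For $z\in\mathbb C^m$,
$$|z^*Sz|\le\sum_j\sqrt{q_jq_{j+1}}\,|z_j||z_{j+1}|\le z^*Dz.$$
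Thus the Hermitian matrix $Q=D+iS$ is positive semidefinite.

Regard $\mathbb R^m\oplus\mathbb C^m$ as a real subspace of $\mathbb R^d$. Define
$$U(v,z)=(v,e^{i\varphi}z),\qquad Vy=\big((I-D)^{1/2}y,\ Q^{1/2}y\big)\quad(y\in\mathbb R^m).$$
Then $U$ is orthogonal and $U^r=I$. Also $V$ is an isometry, since $\|Q^{1/2}y\|^2=y^{\mathsf T}Dy$ for real $y$. With $V^*$ the real adjoint,
$$X:=V^*UV=I-D+\operatorname{Re}(e^{i\varphi}Q)=I-(1-\cos\varphi)D-(\sin\varphi)S.$$
In coordinates, omitting terms whose indices are out of range,
$$(Xy)_j=(1-\lambda_j)y_j+b_{j-1}y_{j-1}-b_jy_{j+1},$$
where $\lambda_j=2q_j/\rho\in(0,1)$ and $b_j=\frac12\sin\varphi\sqrt{q_jq_{j+1}}>0$. Since $\sin^2\varphi=4(\rho-1)/\rho^2$,
$$4b_j^2=\rho(\rho-1)\lambda_j^2>(\rho-1)^2\lambda_j^2=(\lambda_{j+1}-\lambda_j)^2.\tag{4.1}$$

Let $Z=\prod_1^m[0,t_j]$, where $t_1=1$ and the other $t_j\ge0$ will be chosen below. Set
$$C_k=U^{-k}V(Z)\quad(1\le k\le r),\qquad y^0=(1,0,\dots,0),\qquad x=Vy^0.$$
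By induction, the point reached from $x$ after $k$ projections is $U^{-k}Vy^k$, where
$$y^{k+1}=P_Z(Xy^k).$$
Here $P_Z$ truncates the $j$th coordinate to $[0,t_j]$. In particular, each $y^k$ depends continuously on $t_2,\dots,t_m$.

To see that $C=\{0\}$, let $Vy\in C$. All the points $U^kVy$ lie in the range of $V$. So their average $((I-D)^{1/2}y,0)$ equals $Vw$ for some $w$. Then $w^{\mathsf T}Dw=0$, so $w=0$, and hence $y=0$. Moreover, since $U^{-k}x\in C_k$,
$$0<\sigma^2\le\max_k\|x-U^{-k}x\|^2\le4q_1=4\tau\rho^{1-m}.\tag{4.2}$$
Thus $\sigma\le\sigma_0$ when $\tau$ is small.

We claim that for each $j\le m-1$ there are $t_2,\dots,t_{j+1}>0$ and times $k_1<\dots<k_j$ such that, with the remaining $t_l$ equal to zero,
$$(Xy^{k_l})_l<0\qquad(1\le l\le j).\tag{4.3}$$
Observe first that (4.3) implies
$$y^k_l=0\quad\text{for all }k>k_l\text{ and }l\le j.\tag{4.4}$$
Indeed, $y_l^{k_l+1}=0$, and $y^k_{l-1}=y^k_l=0$ implies $(Xy^k)_l\le0$. So (4.4) follows by induction on $l$ and $k$.

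We prove the claim by induction on $j$. For $j=1$, take $t_2=1$ and $k_0=-1$. For $j\ge2$, start from the choice made for $j-1$, in which $t_{j+1}=0$. At $k=k_{j-1}$, the inequality $(Xy^k)_{j-1}<0$ forces $y_j^k>0$, and therefore $y_j^{k+1}>0$. By continuity, we may take $t_{j+1}>0$ so small that this last inequality and the $j-1$ inequalities (4.3) persist.

In either case, for $k>k_{j-1}$ the only coordinates of $y^k$ that can be nonzero are $u_k:=y^k_j$ and $v_k:=y^k_{j+1}$, and $u_{k_{j-1}+1}>0$. Suppose that $(Xy^k)_j\ge0$ for all these $k$. Then
$$u_{k+1}=(1-\lambda_j)u_k-b_jv_k\ge0,\qquad v_{k+1}=\min\{t_{j+1},\ b_ju_k+(1-\lambda_{j+1})v_k\}.$$
The second relation shows that $u_k+v_k$ stays positive. The first shows that $u_k\to0$ and $v_k\to0$. So the truncation is eventually inactive, and the recursion becomes linear. By (4.1), its matrix has nonreal eigenvalues. Hence, for large $k$,
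$$u_k+v_k=A\kappa^k\cos(k\theta+\psi),\qquad\text{with }\kappa>0,\ 0<\theta<\pi.$$
Such a sequence cannot stay positive. This contradiction provides $k_j$ and proves the claim.

Now take $j=m-1$. By (4.4), only $y_m^k$ survives for large $k$, and then $y_m^{k+1}=(1-\lambda_m)y_m^k$. Thus $\limsup\|T^nx\|^{1/n}\le e^{-r\lambda_m}$. By (4.2),
$$r\lambda_m=2r\tau/\rho\ge\tfrac r2\rho^{m-2}\sigma^2.$$
Finally, $r/2\ge r^{1/4}$. Also $\rho\ge r^{1/4}$, because $\rho=4/3$ for $r=3$ and $\rho\ge r^2/\pi^2$ for $r\ge4$. Since $m-1\ge d/8$, we obtain $r\lambda_m\ge r^{d/32}\sigma^2$. $\square$

## 5. ε-angles

We now pass to bounds that do not involve the unknown limit. Fix a closed ball $B$ of radius $R>0$ centered at a point of $C$. Each $P_{C_i}$ maps $B$ into itself. The *worst-case error* is
$$E_n:=\sup_{x\in B}\|T^nx-x_\infty\|.$$

**Definition 5.1.** For $0<\varepsilon\le R$, the *inner $\varepsilon$-angle* of the sets in $B$ is the angle whose sine is
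$$s(\varepsilon):=\inf\left\{\frac{g(x)}{\operatorname{dist}(x,C)}\ \middle|\ x\in B\cap\bigcup_1^rC_i,\ \operatorname{dist}(x,C)\ge\varepsilon\right\},$$
with $\inf\emptyset=1$. Put $c(\varepsilon):=\big(1-s(\varepsilon)^2/(r-1)\big)^{1/2}$, and define
$$\beta_0:=R,\qquad\beta_{k+1}:=\sup_{0<\varepsilon\le\beta_k}\varepsilon\,c(\varepsilon),\qquad\Phi_n:=\inf_{0<\varepsilon\le R}\Big[\log\frac R\varepsilon+n\,s(\varepsilon)^2\Big].$$

The function $s$ is nondecreasing. It is a localized form of the inner inclination of subspaces [16], and it is closely related to the error bound functions of [10]. The number $\beta_k$ is the a priori counterpart of the product of cosines in [7].

The next lemma uses a recursion familiar from the analysis of greedy algorithms [14].

**Lemma 5.2.** *For $n\ge1$, let $L_n:=\sup_{0<\varepsilon\le R}(\varepsilon/R)\,c(\varepsilon)^n$. Then $\beta_n\le RL_n^{1-1/e}$.*

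**Proof.** We may assume that $R=1$ and $L:=L_n>0$. Since $\varepsilon c(\varepsilon)\le\varepsilon^{1-1/n}L^{1/n}$, we have $\beta_{k+1}/L\le(\beta_k/L)^{1-1/n}$. As $L\le 1$, it follows that $\beta_n\le L^{1-(1-1/n)^n}\le L^{1-1/e}$. $\square$

**Theorem 5.3** (Two-sided rate of convergence bounds). *Let $n\ge1$.*

(1) *In every Hilbert space, $E_n\le2\beta_n\le2Re^{-\Phi_n/(4r)}$.*

(2) *Suppose that $r=2$ or $\dim H<\infty$, and that $Ks(\varepsilon_0)^2<1$ for some $\varepsilon_0\in(0,R]$. Then*
$$E_n\ge\tfrac12\sup_{0<\varepsilon\le\varepsilon_0}\varepsilon\,e^{-Kns(\varepsilon)^2}\ge\tfrac12\varepsilon_0\,e^{-K\Phi_n}.$$

(3) *If $r=2$, then in every Hilbert space and with no restriction on the angles,*
$$\frac R2\Big(\frac{\beta_{2n}}R\Big)^{e/(e-1)}\le E_n\le2\beta_{2n-1}.$$

**Proof.** (1) The first inequality is the standard argument (cf. [3,10]). Let $x_k$ be the point reached from $x\in B$ after $k$ projections, and let $d_k=\operatorname{dist}(x_k,C)$. For $k\ge1$, the points $x_k,\dots,x_{k+r-1}$ visit all the sets. Schwarz's inequality and Fact 2.1, with $q=P_Cx_k$, give
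$$g(x_k)^2\le(r-1)(d_k^2-d_{k+r-1}^2).$$
So $d_{k+r-1}\le d_kc(d_k)$ when $d_k>0$, and by induction $d_{1+j(r-1)}\le\beta_j$. Fact 2.2 now yields $E_n\le2\beta_n$, and $E_n\le2\beta_{2n-1}$ when $r=2$.

Since $c(\varepsilon)\le e^{-s(\varepsilon)^2/(2r)}$, we have $L_n\le e^{-\Phi_n/(2r)}$. Lemma 5.2 gives the second inequality.

(2) Let $\varepsilon\le\varepsilon_0$ and $s(\varepsilon)<t<K^{-1/2}$. Choose $x$ as in Definition 5.1 with $g(x)<t\operatorname{dist}(x,C)$. Then $\|x-x_\infty\|\ge\varepsilon$ and $\sigma(x,x_\infty)<t$. Theorem 3.5 gives $E_n\ge\frac12\varepsilon e^{-Knt^2}$. Letting $t\downarrow s(\varepsilon)$ proves the first inequality.

For the second, take any $\varepsilon\in(0,R]$ and put $\varepsilon'=\min\{\varepsilon,\varepsilon_0\}$. Then $\varepsilon'\ge\varepsilon_0(\varepsilon/R)^K$ and $s(\varepsilon')\le s(\varepsilon)$. Hence
$$\varepsilon'e^{-Kns(\varepsilon')^2}\ge\varepsilon_0\exp\big(-K[\log(R/\varepsilon)+ns(\varepsilon)^2]\big).$$
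Now take the supremum over $\varepsilon$.

(3) Argue as in (2), using Proposition 3.2 in place of Theorem 3.5. This gives $E_n\ge\frac12\varepsilon c(\varepsilon)^{2n}$ whenever $s(\varepsilon)<1$, and the same inequality is trivial when $s(\varepsilon)=1$. Thus $E_n\ge\frac12RL_{2n}$, and Lemma 5.2 applies. The upper bound was proved in (1). $\square$

If no $\varepsilon_0$ as in (2) exists, then $s\ge K^{-1/2}$ everywhere, and (1) gives a geometric rate depending only on $r$ and $K$. In every other finite-dimensional case, the angles determine the order of $\log(1/E_n)$.

**Corollary 5.4.** *If $\dim H<\infty$ and $K\inf_\varepsilon s(\varepsilon)^2<1$, then*
$$\frac1{4r}\le\liminf_{n\to\infty}\frac{\log(1/E_n)}{\Phi_n}\le\limsup_{n\to\infty}\frac{\log(1/E_n)}{\Phi_n}\le K.$$

**Proof.** By compactness, $s(\varepsilon)>0$ for each $\varepsilon$. Since $\Phi_n\ge\min\{\log(R/\varepsilon),ns(\varepsilon)^2\}$ for each $\varepsilon$, we have $\Phi_n\to\infty$. Now use Theorem 5.3. $\square$

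Under these hypotheses, reordering the sets does not change the order of $\log(1/E_n)$, because it does not change $\Phi_n$. The corollary also covers rates between linear and polynomial, of the kind bounded from above in [10,11]. For instance, suppose that $s(\varepsilon)\asymp(\log(1/\varepsilon))^{-a}$ as $\varepsilon\to0$, with $a>0$. Then $\log(1/E_n)\asymp n^{1/(1+2a)}$ for *every* finite-dimensional family with such angles.

We return next to the cosine $\hat c$ of Deutsch and Hundal.

**Lemma 5.5.** *If $C=\{p\}$, then $\hat c(\varepsilon)=\sup\{\|Tx-p\|/\varepsilon\mid x\in C_r,\ \|x-p\|=\varepsilon\}$ for every $\varepsilon>0$.*

**Proof.** It suffices to show that $D^\varepsilon=H$. Otherwise there is a $u$ with $0<\|u\|\le\varepsilon$ and $\langle u,w\rangle\le0$ for all $w\in D^\varepsilon$. By Fact 2.1, $\|u-P_{D_i}u\|^2\le\langle u,u-P_{D_i}u\rangle\le0$ for each $i$. So $u\in C-p=\{0\}$, a contradiction. $\square$

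**Corollary 5.6** (Converse of Theorem 2.5). *Suppose that $r=2$ or $\dim H<\infty$, that $C=\{p\}$, and that $rK(1-\hat c(\varepsilon)^2)<1$. Then for every $n\ge0$,*
$$\sup\{\|T^nx-p\|\mid x\in C_r,\ \|x-p\|=\varepsilon\}\ge\tfrac12\varepsilon\,\hat c(\varepsilon)^{2rKn}.$$

**Proof.** By Lemma 5.5, we can choose such an $x$ with $t:=\|Tx-p\|/\varepsilon$ arbitrarily close to $\hat c(\varepsilon)$. By Fact 2.3, $\sigma(x,p)^2\le r(1-t^2)\le2r\log(1/t)$. Apply Theorem 3.5 and let $t\to\hat c(\varepsilon)$. $\square$

For larger intersections, $\hat c$ may carry no information. This is the reason for Definition 5.1.

**Example 5.7.** As in [7, Example 3.7], let $W=\{\xi\in\mathbb R^3\mid\xi_1\ge(\xi_2^2+\xi_3^2)^{1/2}\}$ and $y=(1,1,0)$. Let $Y$ be the ray from $0$ through $y$. Let $M_1,M_2$ be lines through $0$ in $\mathbb R^2$ at an angle $\theta\in(0,\pi/2)$. Put $C_1=W\times M_1$ and $C_2=Y\times M_2$. Then $\beta_k\le R\cos^k\theta$ for every $k$. However, at $p=(y,0)$, the limit of every orbit starting in $\{y\}\times\mathbb R^2$, we have $\hat c(\varepsilon)=1$ for $0<\varepsilon\le\sqrt2$.

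**Proof.** Since $Y\subset W$, we have $C=Y\times\{0\}$ and $g\ge\sin\theta\,\operatorname{dist}(\cdot,C)$ on $C_1\cup C_2$. Thus $c\le\cos\theta$.

The cone $D^\varepsilon$ contains $y^\perp\times\{0\}$. It also contains $(z-P_Wz,0)$ for $z=(1,1,\varepsilon)$. The vector $z-P_Wz$ is a positive multiple of $(-\sqrt{1+\varepsilon^2},1,\varepsilon)$, whose inner product with $y$ is negative. Hence $(-\varepsilon y/\sqrt2,0)$ belongs to $D_1\cap D_2\cap D^\varepsilon$. It has norm $\varepsilon$ and is fixed by both projections in the definition of $\hat c$. $\square$

At the end of [7] it is conjectured that, for any two closed convex sets, some starting point outside $C$ attains the bound of Theorem 2.5 for every $n$. If $Tx\in C$, both sides of (2.1) vanish. Apart from this degenerate case the conjecture fails, even in the plane.

**Example 5.8.** Let $h_k=10^{-3^k}$ and $f(t)=\sum_{k\ge1}h_k\max\{(-1)^kt-h_k,0\}$. Let $C_1\subset\mathbb R^2$ be the epigraph of $f$, and let $C_2$ be the horizontal axis. Then $C=\{0\}$, and for every $x$ with $Tx\ne0$ the inequality (2.1) is strict for infinitely many $n$.

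**Proof.** The function $f$ is convex, vanishes only at $0$, and has Lipschitz constant less than $\frac12$. For $z=(t,0)\ne0$, the number $\sigma(t):=\sigma(z,0)$ therefore satisfies
$$\frac{f(t)}{2|t|}\le\sigma(t)\le\frac{f(t)}{|t|}<\frac12.$$
By (3.1) and Fact 2.1,
$$\|Tz-z\|\le\sigma(t)|t|,\qquad\|Tz\|\le\big(1-\tfrac12\sigma(t)^2\big)|t|.\tag{5.1}$$
So the points $T^nx$, $n\ge1$, stay on one open half-axis, and each has at least half the norm of its predecessor. They tend to $0$. Hence, for each large $k$, one of them is a point $z=(t,0)$ with $2h_k\le|t|\le4h_k$.

Take $k$ with $(-1)^kt>0$. Then $\sigma(t)\ge h_k/4$. Since $4h_k\le h_{k-1}$, we also have $\sigma(-t)\le\sum_{j>k}h_j\le2h_k^3$. By Lemma 5.5 and (5.1),
$$\hat c(|t|)\ge1-2h_k^3>1-h_k^2/32\ge\|Tz\|/|t|.\qquad\square$$

Theorem 5.3(3) is a substitute for the conjecture, in which the starting point may depend on $n$. Its exponent is best possible.

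**Example 5.9.** Suppose that $\kappa,\alpha>0$ and that $E_n\ge\kappa R(\beta_{2n}/R)^\alpha$ for all $n$, all balls $B$, and all pairs of sets in all Euclidean spaces. Then $\alpha\ge e/(e-1)$.

**Proof.** Let $N=2n$ and $0<\delta<1$. Put $\varepsilon_j=\delta^{1-(1-1/N)^j}$, and define $\theta_j\in(0,\pi/2)$ by $\cos\theta_j=\varepsilon_{j+1}/\varepsilon_j$. Then $\varepsilon_j\cos^N\theta_j=\delta$ and $\cos\theta_j\ge\delta^{1/N}$.

For $0\le j<N$, take two segments in $\mathbb R^2$ of length $\varepsilon_j$, issuing from $0$ at the angle $\theta_j$. Let $C_1,C_2\subset(\mathbb R^2)^N$ be the products of the first and of the second segments, and let $R=1$. The endpoints of the segments show that $c(\varepsilon_j)\ge\cos\theta_j$, so $\beta_N\ge\varepsilon_N$. The projections act on each factor separately, so
$$E_n\le\sqrt N\max_j\varepsilon_j\cos^{N-1}\theta_j\le\sqrt N\,\delta^{1-1/N}.$$
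Letting $\delta\to0$ gives $\alpha\big(1-(1-1/N)^N\big)\ge1-1/N$. Now let $N\to\infty$. $\square$

**Remark.** Theorem 4.1 concerns individual orbits. We do not know whether the constant in the worst-case bound of Theorem 5.3(2) must also grow exponentially with $d$.
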